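# Exact computation in deep networks at any dropout rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ReLU network must be to keep computing a real-valued function while its nodes and edges fail at random. Earlier constructions either approximate the function by averaging or require the failure rate to lie below a small threshold. We show that every failure rate below one can be tolerated. A network of size $S$ has a simulator of size $O(S\log S)$ whose surviving part, with high probability, computes the same function on all inputs in a given bounded set, up to output scale factors close to one. The logarithm cannot be removed in general, but it disappears for fully connected networks of slightly more than logarithmic width. As a consequence, we find the optimal exponent for approximating smooth functions when edges are dropped. Our constructions grow out of the first-one gadget of Helmbold and Long.

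## 1 Introduction

In lectures given in 1952, von Neumann [12] asked how a reliable machine could be built from unreliable neurons. For Boolean circuits there is a classical answer: if gates fail at a rate below some threshold, then $O(S\log S)$ of them can do the work of $S$ perfect gates [1, 8]. Modern neural networks pass real numbers, and they meet random failures both in hardware and by design. Dropout [10] deletes each hidden node with a probability that is commonly $1/2$, and DropConnect [13] does the same to each edge. Which failure rates can a real-valued computation withstand, and how much larger must the network become?

Two partial answers are known. Averaging over copies works at any failure rate, but it is approximate, and its cost grows with the accuracy needed inside the network. Taking medians of copies is exact, but it has been shown to work only at small failure rates, and with polylogarithmic overhead. In this work we answer both questions for ReLU networks. For fixed confidence and output tolerance, our results are as follows.

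- Exact simulation is possible *at every failure rate below one*, even when nodes and edges both fail. A network of size $S$ has a simulator of size $O(S\log S)$, regardless of its weights or its Lipschitz constant (Theorem 6).
- When edges fail, this is optimal in the worst case (Theorem 12).
- For fully connected deep networks of slightly more than logarithmic width, size $O(S)$ suffices (Theorems 10 and 11).
- Approximating all $k$-smooth functions of $K$ variables to within $\tau$, with edges dropped, requires size $\tau^{-\max\{K/(2k),\,2\}}$, up to one logarithmic factor (Theorem 14).

We start from an idea of Helmbold and Long [6]. To show that dropout training favors negative weights, they introduced the *first-one gadget*, in which the first surviving copy of a signal silences the later ones. They used it once, to remove the variance caused by dropout at the inputs. Its output depends on the survival of only one of its nodes, however many copies it reads. We use this property to restore real values throughout a network. Two obstacles must be overcome: the silencing edges can themselves fail, and a dropped rectifier looks the same as one whose correct output is zero.

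Our results concern what networks can represent with exact arithmetic and unrestricted weights. We make no claims about training.

### Related work

Zlokapa, et al [17] proved a threshold theorem for neural networks, and theirs is the closest earlier result. For ReLUs that fail by outputting zero, they use concatenated medians to obtain polylogarithmic overhead below a threshold that they estimate numerically at 3.72%. They note that their methods only bound the true threshold from below. They also treat Boolean computation under Gaussian noise, which we do not consider.

Foong, et al [3] and Manita, et al [7] proved universal approximation theorems for dropout networks. One construction in [7] combines exponentially many copies of the given network, and the other applies the law of large numbers to each edge. Yao [15] studied quantitative approximation of Sobolev functions by layered networks with dropped edges. The modules there are approximate; for example, multiplication to accuracy $\tau$ uses size about $\tau^{-2}$. El-Mhamdi, et al [2] bounded the error caused by rare crashes in wide networks.

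Once the failure rate has been reduced to a small constant, we adapt known tools from Boolean fault tolerance. These are the restoring stages of von Neumann [12] and Pippenger [8], Taylor's use of sparse parity checks [11], and expander codes [9], with medians in place of majorities as in [17]. Yang, et al [14] computed binary linear maps reliably by summing codewords and correcting the partial sums, and Section 4.2 follows that plan. The first half of our lower bound is a simple analogue of the Boolean bound of Gács and Gál [4].

Section 2 defines the model. Section 3 builds reliable gates from very unreliable nodes and edges, and Section 4 assembles them into simulators. Section 5 gives lower bounds and the application to approximation, and Section 6 concludes.

## 2 Preliminaries

A *network* $\mathcal W$ is a weighted directed acyclic graph with $K$ input nodes, some hidden nodes, and one output node. Each hidden node applies $\sigma(a)=\max(0,a)$ to an affine function of its predecessors, and the output node is affine. The *size* $S$ is the number of nodes plus the number of edges, and the *depth* $d$ is the length of the longest path. Inputs range over a bounded set $X\subset\mathbf R^K$.

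Each hidden node is kept with probability $p_{\rm node}$ and each edge with probability $p_{\rm edge}$, all independently. A dropped node outputs $0$, and a dropped edge delivers $0$. The biases, the input nodes and the output node are always kept, but edges leaving the inputs or entering the output can be dropped. Thus $p_{\rm edge}=1$ is dropout at the hidden nodes, and $p_{\rm node}=1$ is DropConnect. The customary rescaling of kept values can be absorbed into the weights, so we omit it.

A *pattern* $\mathcal R$ is an outcome of all these choices, and $\mathcal D(\mathcal W,\mathbf x,\mathcal R)$ is the resulting output on input $\mathbf x$. In a formula for a node, the name of a predecessor stands for the value actually delivered from it.

We assume $p=\min(p_{\rm node},p_{\rm edge})>0$. Constants in $O(\cdot)$ may depend on $p$, logarithms have base 2, and $\kappa$ is a sufficiently large absolute constant.

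**Definition 1.** Let $\gamma,\delta\in(0,1/2]$, and let $\mathcal W$ compute $f$ when nothing is dropped. A network $\mathcal W'$ is a *$(\gamma,\delta)$-simulator* of $\mathcal W$ if, with probability at least $1-\delta$ over $\mathcal R$, there are numbers $\xi_+,\xi_-\in[1-\gamma,1+\gamma]$ such that
$$\mathcal D(\mathcal W',\mathbf x,\mathcal R)=\xi_+\,\sigma(f(\mathbf x))-\xi_-\,\sigma(-f(\mathbf x))\qquad\text{for all }\mathbf x\in X.$$

A single surviving subnetwork must therefore have exactly the sign of $f$, and relative error at most $\gamma$, everywhere on $X$. The scale factors arise only in the final sum, where some error is unavoidable (Lemma 13).

As an example, suppose that each of $s_1,\dots,s_r$ equals $0$ or $v>0$, and at least one equals $v$. The first-one gadget of [6] consists of the nodes
$$g_i=\sigma\Big(s_i-\sum_{j<i}s_j\Big).\tag{1}$$
Exactly one of them computes $v$, and the others compute $0$. If only nodes are dropped, their sum is $v$ with probability $p_{\rm node}$ and is $0$ otherwise. If edges are dropped, the sum can also be $2v$, $3v$, and so on. Our first task is to make such errors recognizable.

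## 3 Reliable gates at any dropout rate

A *circuit* is an acyclic arrangement of three kinds of gates, with unrestricted fan-out. An *input gate* outputs some $x_i$, an *affine gate* outputs $a_0+a_1z_1+a_2z_2$, and a *ReLU gate* outputs $\sigma(z)$. Since $\max(u,v)=u+\sigma(v-u)$, a circuit can sort $N$ numbers with $O(N^2)$ gates.

Multiplying the outputs of the input gates and all the constants $a_0$ by $\eta>0$ multiplies the output of every gate by $\eta$. We always make this change, with a small $\eta$ that is chosen last. Each value can then travel on top of a much larger offset, which reveals whether it has arrived intact.

### 3.1 Lines and bundles

**Definition 2.** A *line* with *level* $L>0$ is a pair of nodes
$$y=\sigma(L-t),\qquad s=\sigma(2L-y),$$
where the *argument* $t$ is an affine function of the values delivered to $y$. The argument is *legal* if, for each pattern, one of the conditions $|t|\le L/4$, $t\ge L$, $t\le-L$ holds throughout $X$.

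When the argument is legal, each pattern leaves the line in one of three states, and the state does not depend on $\mathbf x$. If $|t|\le L/4$ and the two nodes and the edge between them are kept, then $s$ outputs $L+t$. We say that the line is *valid*, with *value* $t$. Otherwise $s$ outputs the constant $0$ or the constant $2L$, and the line is *low* or *high*. A dropped edge out of $s$ makes the line look low to its recipient.

**Definition 3.** A *bundle* is a list of lines with a common level. Its *value* is the value of its first valid line, or $0$ if no line is valid. A *gadget* for a gate is a subnetwork that reads one bundle for each predecessor of the gate and produces a bundle; it owns the edges entering its nodes. It is *faulty* if the value it produces differs, somewhere on $X$, from the result of applying the gate to the values it reads.

The valid lines of a bundle need not agree. Even a faulty gadget therefore produces a well-defined value, which later gadgets can outvote.

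**Theorem 4.** *For each $r\ge1$, every gate has a gadget of size $O(r^7)$ that reads and produces bundles of at most $r$ lines. In any network assembled from such gadgets, the following hold when $\eta$ is small enough. All arguments are legal. Conditioned on any outcome in the preceding gadgets, a gadget with parameter $r$ is faulty with probability at most $\epsilon(r)=O(r^6(1-p^{17})^r)$.*

To prove Theorem 4, we first adapt (1) so that it extracts the value of a bundle, and then use it to build the three kinds of gates.

### 3.2 The first-one gadget with dropped edges

**Lemma 5.** *Consider a bundle with level $L$, value $z$, and at most $r$ lines, all with legal arguments. There is a subnetwork of size $O(r^4)$, called a* tap*, that supplies one receiving node with a quantity $t$ having these properties.*

*(a) For each pattern, one of the following holds throughout $X$: $t=-L$; $t\ge L/2$; $t=0$; or $t$ is the value of a valid line of the bundle.*

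*(b) There is an event, on which we call the tap* sound*, that has probability at least $1-3r^3(1-p^3)^r$ and depends only on the tap's own nodes and edges. The state of the bundle singles out at most three other* key *nodes and edges of the tap. A sound tap gives $t=z$ if these are all kept, and $t=-L$ otherwise.*

**Proof:** Let the lines output $s_1,\dots,s_\ell$. A *high detector* for line $j$ is a node $\sigma(2s_j/L-3)$. It computes $1$ if it receives $2L$, and otherwise computes $0$. A *validity detector* for line $j$ is a node
$$\sigma\big(2s_j/L-4(h_1+\dots+h_r)\big),$$
where $h_1,\dots,h_r$ are its own high detectors for line $j$. For each pattern, each detector of either kind is $0$ throughout $X$ or at least $1$ throughout $X$.

Let $s_{\ell+1}$ denote the constant $L$, supplied by a bias. For $i\le\ell+1$, form the node
$$g_i=\sigma(s_i-2L\,D_i).$$
Here $D_i$ is the sum of $r$ new validity detectors for each line $j<i$ and, if $i\le\ell$, of $r$ new high detectors for line $i$. The receiving node uses $t=\sum_i g_i-L$.

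Each $g_i$ delivers either $0$ or $s_i$, and which of these it delivers does not depend on $\mathbf x$. If nothing nonzero is delivered, then $t=-L$. If the only nonzero delivery is a valid line or $s_{\ell+1}$, then $t$ is that line's value or $0$. In every other case the sum is at least $3L/2$. This proves (a).

The detectors come in at most $3r^3$ groups of $r$. Call a detector *intact* if it, its edge from the line, and its outgoing edge are all kept. Call the tap sound if every group has an intact member. A union bound gives the stated probability.

Suppose the tap is sound. Let $i^*$ be the index of the first valid line, or $\ell+1$ if there is none. Each line $j<i^*$ is low or high. In both cases $g_j$ and all the validity detectors for $j$ output $0$; in the high case this is because each of them has an intact high detector. Hence $D_{i^*}=0$. For $i>i^*$, an intact validity detector for line $i^*$ forces $g_i=0$. So only $g_{i^*}$ can deliver anything. The key elements are $g_{i^*}$, its outgoing edge, and its edge from line $i^*$ if there is one. ∎

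As in (1), the number of key elements does not grow with $r$. This is why no threshold arises.

### 3.3 Building the gates

**Proof** (of Theorem 4): We attach to each bundle a number $\mu$ that bounds the absolute values of its valid lines in every pattern. Each $\mu$ will be proportional to $\eta$, while no level will depend on $\eta$. We choose $\eta$ so that every $\mu$ is at most a quarter of the smallest level in the network. The bounds and the legality of the arguments then follow together, by induction along the construction.

*Affine gates.* Omit any term $a_jz_j$ with $a_j=0$. Choose an output level $L'$ so small that, for $j=1,2$, the number $L_j=2jL'/|a_j|$ is at most half the level of input bundle $j$. The output bundle has $r$ lines, each built separately as follows. A new tap of input bundle $j$ supplies the argument of a line $s_j$ with level $L_j$. This argument is legal by Lemma 5(a). The output line has argument
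$$t'=a_0+a_1(s_1-L_1)+a_2(s_2-L_2).$$

Put $\mu'=|a_0|+|a_1|\mu_1+|a_2|\mu_2$. If the $s_j$ arrive valid, then $|t'|\le\mu'$. If $s_j$ arrives low or high, its term is $\pm2jL'$. Any nonempty sum of such terms has absolute value at least $2L'$, and the remaining terms contribute at most $L'/4$. Thus $t'$ is legal, and the output line can be valid only if the $s_j$ arrive valid.

If all the taps are sound, every valid output line therefore has the correct value. Moreover, a given output line is then valid whenever at most 17 particular nodes and edges are kept. Each input contributes three key elements, the three elements of the line $s_j$, and the edge leaving $s_j$; the output line contributes three more. These events are independent for the $r$ lines, so they all fail with probability at most $(1-p^{17})^r$.

*Hubs and attempts.* A *hub* of a bundle with level $L$ and value $z$ is a node $\sigma(t)$ supplied by its own tap. In every pattern its output lies in $[0,\mu]$ throughout $X$ or is at least $L/2$ throughout $X$. If the tap is sound, the hub outputs $\sigma(z)$ when it and the key elements are kept, and $0$ otherwise.

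An *attempt* on a hub is a one-line bundle with level $L/2$ whose argument is the value delivered from the hub. An attempt on input $i$ is a one-line bundle with level $1$ whose argument is the delivered value of $\eta x_i$. These arguments are legal, with bounds $\mu$ and $\eta\sup_X|x_i|$ respectively. Let $v$ be $\eta x_i$, or the output of a hub with a sound tap. The value of the attempt is $v$ throughout $X$ or $0$ throughout $X$. It is $v$ if the incoming edge and the three elements of the line are kept.

*ReLU gates.* An attempt can fail without any sign of having done so. We therefore repeat it in such a way that only the first success counts. Put $w_0=0$. For $j=1,\dots,r$, compute $z-w_{j-1}$ with an affine gadget, let $u_j$ be the value of an attempt on a new hub of that bundle, and compute $w_j=w_{j-1}+u_j$ with another affine gadget. The output is $w_r$.

Suppose the affine gadgets are not faulty and the taps are sound. Then each $u_j$ is $0$ or $\sigma(z-\sum_{i<j}u_i)$, which is (1) carried out sequentially. Before the first success $w_j=0$, and at the first success it becomes $\sigma(z)$. It stays there, because $\sigma(z-\sigma(z))=0$. At each trial the elements needed for success are kept with conditional probability at least $p^8$.

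*Input gates.* Make $r$ attempts on $v=\eta x_i$, with values $u_1,\dots,u_r$. If any of them succeeds, then
$$v=\max_j\sigma(u_j)-\max_j\sigma(-u_j),$$
which we compute with $O(r)$ affine and ReLU gadgets. The same gadget can *read* the output of a hub whose tap is sound.

Altogether a gadget contains $O(r^3)$ taps, so its size is $O(r^7)$. It is faulty only if a tap is unsound, or one of $O(r^2)$ series of $r$ trials has no success. A union bound completes the proof. ∎

## 4 Simulating a network

Throughout this section, $\mathcal W$ has size $S$ and depth $d$ and computes $f$. We write
$$\lambda=\lceil\log(S/\delta)\rceil,\qquad A=\gamma^{-2}\log(1/\delta)+\log^\kappa(1/\delta).$$
The quantity $A$ does not depend on $\mathcal W$.

### 4.1 The basic case – arbitrary networks

**Theorem 6.** *For every $p>0$, every network has a $(\gamma,\delta)$-simulator of size $O(S\lambda+A)$.*

To prove Theorem 6, we take gadgets with a constant parameter $r$ and correct their remaining faults with a code. We then pass the result to the output node. The following lemma is proved in Appendix B.

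**Lemma 7.** *There is a constant $\alpha\in(0,1)$ such that, for every positive multiple $N$ of 50, there are a subspace $\mathcal C\subset\mathbf R^N$ and a map $\Phi:\mathbf R^N\to\mathbf R^N$ with these properties.*

*(a) $\mathcal C$ has dimension at least $N/2$ and contains the all-ones vector $\mathbf 1$.*

*(b) Each coordinate of $\Phi$ is computed by a circuit of constant size.*

*(c) For each set $E$ of at most $\alpha N$ positions there is a set $E'$ with $|E'|\le|E|/2$ such that, whenever $\mathbf w$ agrees with some $\mathbf c\in\mathcal C$ outside $E$, the vector $\Phi(\mathbf w)$ agrees with $\mathbf c$ outside $E'$.*

From now on we identify a gate with its gadget, and its output with the value of the gadget's bundle. A *word* is a list of $N$ gates. It *holds* a function $\mathbf c:X\to\mathcal C$ if, for all but at most $\alpha N/4$ positions $i$, gate $i$ outputs $c_i(\mathbf x)$ throughout $X$. It holds a scalar function $z$ if it holds $z\mathbf 1$.

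A *step* produces a new word in three stages. The first stage has one gate in each position $i$, and takes one of two forms:

- Every position copies the same input, or the same earlier gate.
- Position $i$ applies a gate, which may depend on $i$, to the $i$th gates of at most two earlier words. We require that these gates, applied to the functions held by those words, give a result in $\mathcal C$.

The second and third stages each apply $\Phi$, using separate gates for each position. A step has $O(N)$ gates. It is *good* if, in each stage, at most $\alpha N/16$ positions contain a faulty gadget.

**Lemma 8.** *A good step, applied to words that hold their intended functions, produces a word that holds the intended result. There is a constant $r_0$, depending only on $p$, such that a step built with parameter $r_0$ is good with probability at least $1-3e^{-N}$.*

**Proof:** After the first stage of a good step, at most $(\frac14+\frac14+\frac1{16})\alpha N$ positions are wrong anywhere on $X$. Each application of $\Phi$ halves this bound and adds $\alpha N/16$. This gives $\frac{11}{32}\alpha N$ and then $\frac{15}{64}\alpha N<\alpha N/4$.

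Let $g$ be a constant bounding the number of gates in one position of one stage. By Theorem 4, any $j$ given positions all contain faulty gadgets with probability at most $(g\,\epsilon(r_0))^j$. For large $r_0$, a stage therefore has too many such positions with probability at most $2^N(g\,\epsilon(r_0))^{\alpha N/16}\le e^{-N}$. ∎

Since $\mathbf 1\in\mathcal C$, any one gate can be applied to held scalars in one step. We can thus *run* any circuit, using one step for each of its gates.

**Lemma 9.** *Suppose $N=O(\lambda)$. A word can be joined to the output node by a subnetwork of size $O(\gamma^{-2}\log(1/\delta)+\log^\kappa(S/(\gamma\delta)))$ with the following property. Conditioned on any earlier outcome in which the word holds $\eta f$, the conclusion of Definition 1 holds with probability at least $1-\delta/2$.*

**Proof:** Put $\theta=1-p^4/2$. Choose $J=O(\log(1/\gamma))$ with $\theta^J\le\gamma/2$, and a sufficiently large $M=O(\log(J/\delta))$. We will use $O(N^2+JM)$ gadgets and taps. Give them a parameter $r=O(\log(S/(\gamma\delta)))$, at least $r_0$, so large that with probability at least $1-\delta/6$ none is faulty or unsound. We describe what happens in that case.

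More than half of the word's gates output $\eta f$, so sorting them and taking a middle one gives $\eta f$. From it we compute $\rho_0=\sigma(\eta f)$. We treat this positive part; $\sigma(-\eta f)$ is treated in the same way, with negative weights into the output.

For $j=0,\dots,J-1$, compute $\rho_j/M$ and attach $M$ hubs to its bundle. Read their outputs, and subtract them from $\rho_j$ to obtain $\rho_{j+1}$. Each hub outputs $\rho_j/M$ or $0$, and the elements it needs are kept independently with probability at least $p^4$. By a Chernoff bound, except with probability $\delta/12$, at least $p^4M/2$ hubs succeed in every round. Then $\rho_j$ is a constant multiple of $\rho_0$, with factor in $[0,\theta^j]$. Each hub $h$ of round $j$ outputs $\beta_h\rho_0$ for a constant $\beta_h\in[0,\theta^j/M]$, and
$$1-\gamma/2\le\sum_h\beta_h\le1.$$

Join each hub of round $j$ to the output by $m_j=\lceil m\theta^j/M\rceil$ parallel paths, each with one intermediate node. A path is kept with probability $\pi=p_{\rm edge}^2\,p_{\rm node}$. Give its first edge weight $1$ and its second edge weight $1/(\eta\pi m_j)$.

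The paths deliver $\xi_+\sigma(f)$ in total. Conditioned on everything else, $\xi_+$ is a sum of independent variables in $[0,1/(\pi m)]$ with mean $\sum_h\beta_h$. It differs from its mean by more than $\gamma/2$ with probability at most $2\exp(-\pi m\gamma^2/12)$. This is at most $\delta/12$ for a suitable $m=O(\gamma^{-2}\log(1/\delta))$.

There are at most $m/(1-\theta)+JM$ paths, which gives the size bound. Counting both signs, the failure probability is at most $\delta/6+4\cdot\delta/12=\delta/2$. ∎

**Proof** (of Theorem 6): Write $\mathcal W$ as a circuit with $O(S)$ gates, and run it with $N=O(\lambda)$. For a large enough implied constant, Lemma 8 shows that all steps are good with probability at least $1-\delta/2$. The last word then holds $\eta f$. This part has size $O(S\lambda)$. Apply Lemma 9, noting that $\log^\kappa(S/(\gamma\delta))=O(S+A)$. ∎

### 4.2 The case of wide layers

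Theorem 6 stores only one number in each word. When many nodes have the same predecessors, they can share a word.

**Theorem 10.** *Suppose $\mathcal W$ has $U$ nodes, and its hidden nodes can be partitioned into groups of at least $\lambda$ nodes, where the nodes in each group have the same predecessors. Then, for every $p>0$, it has a $(\gamma,\delta)$-simulator of size $O(S+U\lambda\log\lambda+A)$.*

*In particular, if $\mathcal W$ is fully connected, with at least two hidden layers and $n\ge\lambda\log\lambda$ nodes in each, then size $O(S+A)$ suffices.*

**Proof:** Split the groups so that each has between $\lambda$ and $2\lambda$ nodes, and take $N=\Theta(\lambda)$ with $N\ge4\lambda$. Since $\dim\mathcal C\ge2\lambda$, there are $2\lambda$ positions and a linear map $G:\mathbf R^{2\lambda}\to\mathcal C$ such that $G\mathbf z$ lists the entries of $\mathbf z$ in those positions.

The nodes of a group have the same depth, so we may process the groups in order of depth. We maintain a word holding the scaled value of each input and of each processed node. Consider a group whose predecessors have scaled values $v_1,\dots,v_q$. Its vector of activations, padded with zeros, has the form $\mathbf z=\mathbf b+\sum_j v_j\mathbf a_j$. Hence
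$$G\mathbf z=G\mathbf b+\sum_{j=1}^q v_j\,G\mathbf a_j.$$
One step turns $v_j\mathbf 1$ into $v_jG\mathbf a_j$, by multiplying position $i$ by $(G\mathbf a_j)_i$. One step produces $G\mathbf b$, and $q$ more add the terms in a balanced tree. Every term and every partial sum lies in $\mathcal C$. This uses $O((q+1)\lambda)$ gates, while the group and its incoming edges contribute at least $(q+1)\lambda$ to $S$. The total over all groups is $O(S)$.

It remains to separate the entries and apply $\sigma$. If the steps so far are good, the actual outputs $\mathbf w$ of the final word agree with $G\mathbf z$ outside at most $\alpha N/4$ positions. By Lemma 7, applying $\Phi$ without faults $\lceil\log N\rceil$ times would recover $G\mathbf z$. So there is a circuit with $O(N\log N)$ gates that maps $\mathbf w$ to $\sigma(\mathbf z)$.

Copy each of the $N$ actual outputs into its own word, and run this circuit. The copied functions depend on the pattern, which does no harm because the first assertion of Lemma 8 is deterministic. If these steps are good, we obtain words holding the entries of $\sigma(\mathbf z)$. The cost is $O(N^2\log N)$ gates for each of at most $U/\lambda$ groups, or $O(U\lambda\log\lambda)$ in all.

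The inputs and the output node take another $O(U)$ steps. There are $O(SN\log N)$ steps altogether. When $N/\lambda$ is a large enough constant, all are good with probability at least $1-\delta/2$, and Lemma 9 completes the simulator.

In the fully connected case, every node is incident to at least $n$ edges, so $U\lambda\log\lambda\le Un\le2S$. ∎

### 4.3 Layered simulators

The simulators above have edges that skip layers. For wide networks these can be removed, at the price of a larger additive term.

**Theorem 11.** *In the fully connected case of Theorem 10, there is a $(\gamma,\delta)$-simulator of size $O(S+\gamma^{-2}\log^\kappa(S/(\gamma\delta)))$ in which every edge joins consecutive layers.*

**Proof:** We first make the circuit layered. Pad the summation trees with zero terms until they are complete binary trees, and use identity gates to make the constant-size circuits for $\Phi$ layered and of equal depth. All groups in a layer of $\mathcal W$ then take the same number of layers, and the number of gates grows by a constant factor. Also make the sorting circuit of Lemma 9 layered, at a cost polynomial in $N$.

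Next, expand each gadget into its elementary pieces: affine gadgets, attempts on inputs, and hubs followed by attempts. Insert identity affine gadgets so that the pieces are arranged in layers and all gadgets with the same parameter have the same depth. This multiplies the size and the fault bound in Theorem 4 by polynomials in $r$.

Each elementary piece has depth at most 7, whatever the value of $r$. Place its output nodes in its seventh layer, and place nodes that read an input in its first layer. Subdivide every edge that skips layers, using nodes that compute the identity on non-negative values. A subdivided edge behaves like an edge kept independently with probability at least $p^{13}$. Section 3 used only independence and a lower bound on the keep probabilities, so it applies with $p^{13}$ in place of $p$.

Finally, replace the rounds of Lemma 9 by $m=O(\gamma^{-2}\log(1/\delta))$ hubs for each sign, joined directly to the output. With $r=O(\log(S/(\gamma\delta)))$, all gadgets and taps of this last part work with probability at least $1-\delta/4$. If the bundle for $\rho_0$ has no valid line, then $\rho_0=0$ and its hubs deliver $0$, as required. Otherwise each hub delivers $\rho_0$ when its key path to the output is kept, and $0$ when it is not. These paths are kept independently, with a probability $\pi'=\Omega(1)$ that is the same whichever line is first valid. Use output weights $\pm1/(\eta\pi'm)$ and apply a Chernoff bound. ∎

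## 5 Lower bounds and implications

In this section $p_{\rm edge}<1$, and the implied constants may depend on it.

### 5.1 The general bound is tight

**Theorem 12.** *Let $\mathcal W$ be the network of size $2K+1$ that computes $x_1+\dots+x_K$ on $[0,1]^K$. If $\delta$ is below a positive constant, every $(\gamma,\delta)$-simulator of $\mathcal W$ has size*
$$\Omega\big(K\log(K/\delta)+\gamma^{-2}\log(1/\delta)\big).$$

Thus Theorem 6 is optimal in $S$, $\gamma$ and $\delta$ together, apart from its additive term $\log^\kappa(1/\delta)$. The dependence on $\gamma$ comes from a standard anti-concentration argument.

**Lemma 13.** *Suppose that, with probability at least $1-\delta$, the difference between a network's outputs on two fixed inputs lies in $[1-\gamma,1+\gamma]$. If $\gamma$ and $\delta$ are below positive constants, the output node has $\Omega(\gamma^{-2}\log(1/\delta))$ incoming edges.*

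**Proof:** Let $b_1,\dots,b_m$ indicate which edges into the output are kept. Fix an outcome of the rest of the network for which the hypothesis holds conditionally. The difference is then $\sum_ja_jb_j$ for a fixed vector $\mathbf a$ with $\|\mathbf a\|_1\ge1/2$. If $\mathbf b'$ is an independent copy of $\mathbf b$, then $Y=\sum_ja_j(b_j-b_j')$ exceeds $2\gamma$ with probability at most $2\delta$.

Put $\nu=2p_{\rm edge}(1-p_{\rm edge})$. The part $Y_I$ of this sum over a set $I$ of indices is symmetric, with second moment $\nu\|\mathbf a_I\|_2^2$ and fourth moment at most $3\nu\|\mathbf a_I\|_2^4$. By the Paley–Zygmund inequality,
$$\Pr\big(Y_I\ge\sqrt{\nu/2}\,\|\mathbf a_I\|_2\big)\ge\nu/24.$$

Let $g=\Theta(\log(1/\delta))$ be the largest integer with $(\nu/24)^g>2\delta$, and split the indices into $g$ sets of size at most $\lceil m/g\rceil$. By independence and the Cauchy–Schwarz inequality, with probability greater than $2\delta$,
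$$Y\ge\sqrt{\nu/2}\;\frac{\|\mathbf a\|_1}{\sqrt{\lceil m/g\rceil}}.$$
The right side is therefore at most $2\gamma$, so $\lceil m/g\rceil\ge\nu/(32\gamma^2)$. For $\gamma^2\le\nu/64$ this gives $m\ge g\nu/(64\gamma^2)$. ∎

**Proof** (of Theorem 12): A successful pattern must keep an edge out of every input. If input $i$ has $n_i$ outgoing edges and $q=1-p_{\rm edge}$, then $\prod_i(1-q^{n_i})\ge1-\delta$. Hence $\sum_iq^{n_i}\le2\delta$, and convexity gives
$$\sum_in_i\ge\frac{K\log(K/(2\delta))}{\log(1/q)}.$$
This also covers the second term when $\gamma$ is above a constant. For smaller $\gamma$, apply Lemma 13 to the inputs $(1,0,\dots,0)$ and $\mathbf 0$. ∎

### 5.2 Approximating smooth functions

The smallest ReLU approximations of smooth functions pack many digits into each weight and extract them layer by layer. Such networks are extremely sensitive to small errors. This causes no difficulty for Theorem 6, whose bound does not depend on sensitivity.

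Let $\mathcal F$ be the set of functions on $[0,1]^K$ whose partial derivatives of orders $0,\dots,k$ are continuous and bounded by $1$. Let $S(\tau)$ be the least size that suffices to give each $f\in\mathcal F$ a network satisfying
$$\Pr\Big(\sup_{\mathbf x}|\mathcal D(\mathcal W,\mathbf x,\mathcal R)-f(\mathbf x)|\le\tau\Big)\ge1-\delta.$$

**Theorem 14.** *Fix $K,k\ge1$ and a sufficiently small $\delta>0$. As $\tau\to0$,*
$$S(\tau)=\Omega\big(\tau^{-K/(2k)}+\tau^{-2}\big)\qquad\text{and}\qquad S(\tau)=O\big(\tau^{-K/(2k)}\log(1/\tau)+\tau^{-2}\big).$$

**Proof:** Yarotsky and Zhevnerchuk [16] show that, without dropout, each $f\in\mathcal F$ is uniformly approximated to within $\tau/2$ by a ReLU network of size $O(\tau^{-K/(2k)})$. Its outputs have absolute value at most $2$, so Theorem 6 with $\gamma=\tau/4$ gives the upper bound.

Lemma 13, applied to $f(\mathbf x)=x_1$ with $\gamma=2\tau$, gives the lower bound $\Omega(\tau^{-2})$. For the other term, sums of disjoint smooth bumps show that members of $\mathcal F$ take the values $\pm2\tau$, in every combination, on a grid of $Q=\Omega(\tau^{-K/k})$ points. A surviving subnetwork is an ordinary network, so networks of size $S=S(\tau)$ realize all $2^Q$ sign patterns.

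There are $2^{O(S\log S)}$ graphs of size at most $S$. The ReLU networks on each have VC dimension at most some $V=\Theta(S^2)$ [5]. If $Q\ge V$, Sauer's lemma gives $2^Q\le2^{O(S\log S)}(eQ/V)^V$. In either case $Q=O(S^2)$. ∎

## 6 Conclusions

Helmbold and Long observed that negative weights can cancel the variance that dropout introduces at a network's inputs. We have shown that the same mechanism can protect an entire real-valued computation, at any failure rate below one for both nodes and edges. The overhead is logarithmic in the worst case and constant for wide fully connected networks.

Our constants are very large. The constructions also use signals that can be exponentially small in the depth, so they give no protection against additive noise. It would be useful to know whether the same size bounds hold with a polynomially bounded range of values. Finally, the logarithm in Theorem 12 comes from reading the inputs over unreliable edges. We do not know whether it is needed when only hidden nodes are dropped.

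## A Table of Notation

| Notation | Meaning |
|---|---|
| $S,\ U,\ d,\ K$ | size, number of nodes, depth, number of inputs |
| $p$ | the smaller of the two keep probabilities |
| $\mathcal D(\mathcal W,\mathbf x,\mathcal R)$ | output of $\mathcal W$ on $\mathbf x$ under pattern $\mathcal R$ |
| $\gamma,\ \delta$ | output tolerance and failure probability |
| $\lambda$ | $\lceil\log(S/\delta)\rceil$ |
| $A$ | $\gamma^{-2}\log(1/\delta)+\log^\kappa(1/\delta)$ |
| $\eta$ | scale applied to all simulated values |
| $L,\ \mu$ | level of a bundle, and bound on the values of its lines |
| $r$ | redundancy parameter of a gadget |
| $N,\ \mathcal C,\ \Phi$ | word length, code, and error-reducing map |

## B Proof of Lemma 7

Choose 25 independent uniformly random partitions of the $N$ positions into blocks of size 50. For a set $Q$ of $q$ positions, reveal the placements of its members one at a time in each partition. Call a placement a *collision* if it falls in a block that already contains a member of $Q$.

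For $q\le N/2$, each of the $25q$ placements is a collision with conditional probability at most $100q/N$. The probability that some set of size $q$ has at least $2q$ collisions is therefore at most
$$\Big(\frac{eN}{q}\Big)^q\,2^{25q}\Big(\frac{100q}{N}\Big)^{2q}\le\Big(\frac{2^{40}q}{N}\Big)^q.$$
This is at most $4^{-q}$ when $q\le2^{-42}N$. Since $\sum_{q\ge1}4^{-q}<1$, we can fix partitions for which every nonempty set of size $q\le2^{-42}N$ has fewer than $2q$ collisions. Put $\alpha=2^{-43}$.

In each block, give 25 positions the sign $+$ and the other 25 the sign $-$. Let $\mathcal C$ consist of the vectors whose signed sum over every block is zero. There are $N/2$ constraints, and $\mathbf 1$ satisfies them all. This proves (a).

Each of the 25 blocks containing position $i$ expresses coordinate $i$ of a codeword as a signed sum of 49 other coordinates. Let $\Phi_i(\mathbf w)$ be the median of these 25 sums, evaluated at $\mathbf w$. This proves (b).

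Let $E'$ consist of the positions $i$ for which at least 13 of the blocks containing $i$ meet $E\setminus\{i\}$. Outside $E'$, at least 13 of the 25 sums are correct, so their median is correct.

If $E$ is empty, so is $E'$. Otherwise, suppose that $|E'|>|E|/2$. Choose $u=\lfloor|E|/2\rfloor+1$ members of $E'$, and let $Q$ be their union with $E$. Then $|Q|\le3u$ and $|Q|\le2|E|\le2^{-42}N$. Each chosen position shares its block with another member of $Q$ in at least 13 partitions. A block containing $j\ge2$ members of $Q$ accounts for $j-1\ge j/2$ collisions. So $Q$ has at least $13u/2>2|Q|$ collisions, a contradiction. This proves (c). ∎
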